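# DUALITY IN NONCONVEX PROGRAMMING WITH LOG-CONCAVE DATA

Claude

*Autonomous unpublished manuscript*

**Summary.** An approximate strong duality theorem is proved for programs that are neither convex nor separable. The objective and the $m$ constraints are continuous functions on a compact set and depend affinely on a random vector. Suppose that this vector is Gaussian and that each function value has standard deviation at most $\sigma$; means and correlations are arbitrary. Then the decision set has a finite partition, fixed before the data are drawn, whose Lagrangean bounds are exact with high probability up to a perturbation of order $\sigma\sqrt{\log(m+1)}$ in the objective and the right-hand side. For fixed $m$, our bound on the number of parts has the best possible order. If the distribution has a transitive compact symmetry group, the ordinary dual suffices, and the order of the error is best possible.

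The results extend to log-concave data satisfying a Poincaré inequality, with a larger error. For Gaussian data we also obtain a partition into parts with nearly convex images and, under a uniqueness condition, recover near-optimal solutions from the dual.

## 1. Introduction.

**1.1. Objective.** Geoffrion [12, §9] ranked the removal of convexity first among the open problems of duality theory. He noted that his main theorems use convexity only through the perturbation function. He also doubted that a global theory could be built on checkable hypotheses without something resembling convexity.

We show that convexity can be moved from the functions to the *distribution of their coefficients*. A Lagrangean may have any shape in the decision variable and still be affine in the data. The data for which a given point minimizes it then form a convex set, and conditioning on a convex set preserves log-concavity. This is enough for a global theory with explicit errors.

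**1.2. The primal and dual programs.** Let $X$ be a nonempty compact metric space, possibly finite, and let $\xi$ be a random vector in $R^p$. A *random function* is a function $c(x)+a(x)^t\xi$, with $c$ and $a$ continuous and nonrandom. Let $f$ and $g=(g_1,\dots,g_m)$, $m\ge1$, be random functions. The primal program, to be solved after $\xi$ is known, is

$$\text{(P)}\qquad \underset{x\in X}{\text{Minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le0 .$$

Its perturbation function is $v(y)=\inf\{f(x):x\in X,\ g(x)\le y\}$. For a nonempty $S\subseteq X$, and for a partition $\mathcal S$ of $X$, put

$$d(S)=\sup_{u\ge0}\ \inf_{x\in S}\,[f(x)+u^tg(x)],\qquad d(\mathcal S)=\inf_{S\in\mathcal S}d(S).$$

Thus $d(X)$ is the value of the ordinary dual (D). Weak duality gives $d(X)\le d(\mathcal S)\le v(0)$.

A partition chosen after seeing the data could simply sort the points by the constraint they violate. *All our partitions are nonrandom*: they may depend on the distribution of the data, but not on its realization.

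**1.3. Preview and summary of results.** Two scales govern the theory. The first, $\sigma$, is the size of the noise at one point. The second, $w$, is its expected maximum over $X$, which is the size an optimizer can exploit. In typical problems with $n$ variables, $w$ is of order $n$ and $\sigma$ of order $\sqrt n$. Ignoring the noise gives errors of order $w$. For Gaussian data and fixed $m$, we obtain errors of order $\sigma$.

Section 2 states three theorems, which are proved in §3. Theorem 1 is a *minimax theorem*: for log-concave data, multipliers that depend on $x$ but not on the data are nearly as good as multipliers that depend on both. Theorem 2 is the *strong duality theorem*. At an extra error $\varepsilon$, it reduces the number of distinct multipliers, and hence of parts, to $(e(2+w/\varepsilon))^m$. Neither theorem assumes independence or symmetry. Theorem 3 shows that the orbits of a symmetry group can serve as the parts.

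Section 4 gives examples, which show that log-concavity cannot be dropped and that the errors are needed. Section 5 proves that the order $(w/\varepsilon)^m$ is optimal, and that the image of a Gaussian program is a bounded union of nearly convex images. Section 6 discusses earlier work, and §7 treats primal recovery.

We do not claim that Lagrangean minimization is easy, or that the partition can be computed efficiently in the absence of symmetry.

**1.4. Notation.** The Euclidean, sum and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The vector of ones is $\mathbf 1$, the unit simplex in $R^k$ is $\Delta$, and logarithms are natural.

## 2. Fundamental results.

**2.1. Definitions.** We use one of two hypotheses.

**(A)** The density of $\xi$ is the standard normal density multiplied by a log-concave function.

**(B)** The density of $\xi$ is log-concave, and $\operatorname{Var}\phi(\xi)\le E|\nabla\phi(\xi)|^2$ for all smooth $\phi$.

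When $X$ is finite, (A) covers every jointly Gaussian family $(f,g)$. Every log-concave density satisfies (B) after rescaling. Independent log-concave coordinates with variances at most $1/12$ satisfy it as they stand [3]; coordinates uniform on $[0,1]$ are an example.

DEFINITION 1. Let $F=(F_1,\dots,F_k)$, where $F_i(x)=c_i(x)+a_i(x)^t\xi$. Let $\sigma>0$ be an upper bound for all $|a_i(x)|$, and put

$$w=E\max_{x\in X}|F(x)-EF(x)|_\infty .$$

For $0<\alpha<1/2$ define

$$\begin{aligned}
\kappa&=\sigma\sqrt{2\log k}, & r&=\sigma\sqrt{2\log(1/\alpha)} &&\text{under (A)},\\
\kappa&=\sigma\,[\,3+k+k\log(1+4w/\sigma)\,], & r&=\sigma\log(3/\alpha) &&\text{under (B)}.
\end{aligned}$$

In statements about (P), these quantities refer to $F=(f,g)$ and $k=m+1$.

We need two standard facts about a function $\phi$ of $\xi$ with Lipschitz constant $\sigma$. Under (A),

$$E\,e^{\theta(\phi-E\phi)}\le e^{\theta^2\sigma^2/2}\quad\text{for all real }\theta \tag{1}$$

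(see [6], [16]). Under (B),

$$E\,e^{(\phi-E\phi)/\sigma}\le3 \tag{2}$$

(see [4], [16]). In either case, each of the events $\phi-E\phi\ge r$ and $\phi-E\phi\le-r$ has probability at most $\alpha$. It also follows from (1) that the maximum of $n$ such centered functions has expectation at most $\sigma\sqrt{2\log n}$.

DEFINITION 2. A *multiplier rule* is a nonrandom Borel map $\lambda:X\to\Delta$. Its *value* is

$$V(\lambda)=E\inf_{x\in X}\lambda(x)^tF(x).$$

The infimum here is a $\sigma$-Lipschitz function of $\xi$. So is $\min_x\max_iF_i(x)$.

DEFINITION 3. A *symmetry group* is a compact metrizable group $\Gamma$, acting continuously on $X$, such that $x\mapsto F(\gamma x)$ has the same distribution as $F$ for each $\gamma\in\Gamma$. The program is *homogeneous* if it has a transitive symmetry group.

Only the distribution is symmetric. The individual instances need have no symmetry.

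**2.2. Minimax.**

THEOREM 1 (Minimax). *Assume* (A) *or* (B). *Then*

$$\sup_\lambda V(\lambda)\ \le\ E\min_{x\in X}\max_iF_i(x)\ \le\ \sup_\lambda V(\lambda)+\kappa .$$

*The supremum is unchanged if it is restricted to rules that are constant on the orbits of a given symmetry group.*

Under (A), the error does not depend on $X$, on $p$, on $w$, or on the means.

**2.3. Duality.**

THEOREM 2 (Strong duality). *Assume* (A) *or* (B). *Let $\varepsilon>0$ and $\delta=\kappa+2r+\varepsilon$. There is a nonrandom partition $\mathcal S$ of $X$ into at most $(e(2+w/\varepsilon))^m$ Borel sets such that, with probability at least $1-2\alpha$,*

$$v(\delta\mathbf 1)-\delta\ \le\ d(\mathcal S)\ \le\ v(0). \tag{3}$$

For example, take any program on $\{0,1\}^n$ and add any Gaussian noise to its functions. Then $w\le\sigma\sqrt{2\log(2^{n+1}k)}$. For fixed $m$ and $\alpha$, a partition into $O(n^{m/2})$ parts therefore achieves $\delta=O(\sigma)$.

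Stability enters as it does in the convex theory. By [12, §2.2], stability amounts to finiteness of $v(0)$ together with a bound $v(0)-v(t\mathbf 1)\le Mt$ for all $t>0$. If an instance satisfies (3), and satisfies this bound at the single value $t=\delta$, then

$$0\le v(0)-d(\mathcal S)\le(1+M)\delta .$$

Some partition is unavoidable in Theorem 2, because deterministic programs are included. Symmetry tells us which one to use.

THEOREM 3 (Orbits). *Assume* (A) *or* (B), *and let $\delta=\kappa+2r$.*

(a) *The partition into the orbits of any symmetry group satisfies* (3) *with probability at least $1-2\alpha$. For a homogeneous program, this applies to the ordinary dual value $d(X)$.*

(b) *For a homogeneous program, the following holds with probability at least $1-2\alpha$. Whenever $x^0\in X$ and $s\ge\delta$ satisfy $g(x^0)\le-s\mathbf 1$,*

$$0\le v(0)-d(X)\le\delta\Big[1+\frac{f(x^0)-d(X)}{s}\Big].$$

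Part (b) bounds the duality gap itself, with no relaxation of the constraints. The Slater point $x^0$ may depend on the data.

## 3. Proof of the minimax and duality theorems.

The first lemma constructs a randomized choice of $x$ whose probabilities are log-concave in the data.

LEMMA 1. *Let $X$ be finite, $E|\xi|<\infty$, and $\zeta>0$. There are a rule $\lambda$ and positive log-concave functions $p_x(\xi)$, $x\in X$, with sum $1$, such that the quantities*

$$\mu_x=Ep_x,\qquad \eta(x)=E[p_xF(x)]/\mu_x,\qquad M_x=\max_i\eta_i(x)$$

*satisfy $\sum_x\mu_xM_x\le V(\lambda)+\zeta$.*

*Proof.* Choose $\beta>0$ with $\log|X|\le\beta\zeta$. For a rule $\lambda$ put

$$\ell_x=\lambda(x)^tF(x),\qquad Z=\sum_xe^{-\beta\ell_x},\qquad p_x=e^{-\beta\ell_x}/Z .$$

Each $\ell_x$ is affine in $\xi$. Hence $\log Z$ is convex in $\xi$, and $\log p_x$ is concave.

Let $\lambda$ maximize $-\beta^{-1}E\log Z$ over the compact set $\Delta^X$. By dominated convergence, the gradient of this function with respect to $\lambda(x)$ is $\mu_x\eta(x)$. Since $\mu_x>0$, the first-order condition on the simplex gives $\lambda(x)^t\eta(x)=M_x$. Therefore

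$$\sum_x\mu_xM_x=E\sum_xp_x\ell_x .$$

Finally,

$$\sum_xp_x\ell_x=-\frac1\beta\log Z-\frac1\beta\sum_xp_x\log p_x\le\min_x\ell_x+\frac{\log|X|}{\beta}.$$

Taking expectations proves the lemma. ∎

The next lemma is standard and is used only under (B).

LEMMA 2. *Let $Y$ have a log-concave distribution on $R^k$ with mean $0$, and let $R=E|Y|_\infty$. Then*

$$P(|Y|_\infty\le\sigma)\ge\tfrac12\,[\,e(1+2R/\sigma)\,]^{-k}.$$

*Proof.* The support of $Y$ spans a subspace of dimension $j\le k$, and we may assume $j\ge1$. On that subspace $Y$ has a log-concave density $q$ [5]. Fradelizi's inequality [11] states that $\sup q\le e^jq(0)$. For $0<t\le1$ it follows that

$$q(tz)\ge q(0)^{1-t}q(z)^t\ge e^{-j}q(z).$$

A change of variables gives $P(Y\in tB)\ge(t/e)^kP(Y\in B)$ for every Borel set $B$. Take $B=\{z:|z|_\infty\le2R+\sigma\}$, which has probability at least $1/2$, and take $t=\sigma/(2R+\sigma)$. ∎

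*Proof of Theorem* 1. Write $T=\min_x\max_iF_i(x)$. The left inequality is immediate.

For the right inequality, suppose first that $X$ is finite, and apply Lemma 1. Let $P_x$ be the distribution with density $p_x/\mu_x$ relative to that of $\xi$, and let $E_x$ be its expectation. Then $E=\sum_x\mu_xE_x$ and $E_xF(x)=\eta(x)$. It suffices to prove

$$ET\le\sum_x\mu_xM_x+\kappa , \tag{4}$$

since $\zeta$ is arbitrary.

Under (A), each $P_x$ also satisfies (A), because $p_x$ is log-concave. Applying (1) to $P_x$ gives

$$E_xT\le E_x\max_iF_i(x)\le M_x+E_x\max_i\,[F_i(x)-\eta_i(x)]\le M_x+\sigma\sqrt{2\log k}.$$

Averaging over $x$ yields (4).

Under (B), each $P_x$ is log-concave. The affine image $Y_x=F(x)-\eta(x)$ is then log-concave under $P_x$ [5], with mean $0$. Put $R_x=E_x|Y_x|_\infty$ and $\pi_x=P_x(|Y_x|_\infty\le\sigma)$. We have

$$\sum_x\mu_xR_x\le2\sum_x\mu_xE_x|F(x)-EF(x)|_\infty\le2w .$$

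When $|Y_x|_\infty\le\sigma$, we have $T\le M_x+\sigma$. Apply (2) to $-T$ under the original distribution:

$$3\ge\sum_x\mu_xE_x\,e^{(ET-T)/\sigma}\ge\sum_x\mu_x\pi_x\,e^{(ET-M_x-\sigma)/\sigma}.$$

Take logarithms, and use Lemma 2 and Jensen's inequality twice:

$$\frac{ET-\sum_x\mu_xM_x}{\sigma}\le1+\log3+\sum_x\mu_x\log\frac1{\pi_x}\le1+\log6+k+k\log\Big(1+\frac{4w}\sigma\Big).$$

This proves (4), since $1+\log6<3$.

Now let $X$ be compact. By uniform continuity of the $c_i$ and $a_i$, there are a finite $X_0\subseteq X$ and a Borel map $\psi:X\to X_0$ with

$$E\sup_x|F(x)-F(\psi(x))|_\infty\le\zeta .$$

Restricting to $X_0$ cannot decrease $T$ or increase $w$. So some rule $\lambda$ on $X_0$ has value at least $ET-\kappa-\zeta$. The rule $\lambda\circ\psi$ on $X$ then has value at least $ET-\kappa-2\zeta$.

Finally, let $\Gamma$ be a symmetry group with Haar probability measure $d\gamma$. For any rule $\lambda$, the rule $\bar\lambda(x)=\int\lambda(\gamma x)\,d\gamma$ is constant on orbits, and

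$$\inf_x\bar\lambda(x)^tF(x)\ge\int\inf_x\lambda(x)^tF(\gamma^{-1}x)\,d\gamma .$$

The integrand is continuous in $(\gamma,\xi)$ and has expectation $V(\lambda)$ for every $\gamma$. Hence $V(\bar\lambda)\ge V(\lambda)$. ∎

We next round the rule. The direction of rounding is chosen so that the means, however large, cost nothing.

LEMMA 3. *Assume* (A) *or* (B), *and let $\varepsilon>0$. Some rule $\lambda'$ taking at most $(e(2+w/\varepsilon))^{k-1}$ values satisfies $V(\lambda')\ge ET-\kappa-\varepsilon$.*

*Proof.* Put $q=\lfloor w/\varepsilon\rfloor+1$ and $n=kq$. The grid $\Delta\cap n^{-1}Z^k$ has

$$\binom{n+k-1}{k-1}\le\frac{(k(q+1))^{k-1}}{(k-1)!}\le(e(q+1))^{k-1}$$

points.

Every $z\in\Delta$ is an average of grid points $z'$ with $|z'-z|_1\le1/q$. To see this, put $b_j=n(z_1+\dots+z_j)$ and $b_0=0$, let $U$ be uniform on $[0,1)$, and set

$$nz_j'=\lfloor b_j+U\rfloor-\lfloor b_{j-1}+U\rfloor .$$

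Then $z'$ lies in the grid, has mean $z$, and satisfies $|z_j'-z_j|\le1/n$.

Since $w/q<\varepsilon$, Theorem 1 gives a rule $\lambda$ with $V(\lambda)\ge ET-\kappa-\varepsilon+w/q$. For each $x$, let $\lambda'(x)$ be the first grid point, in a fixed ordering, such that

$$|\lambda'(x)-\lambda(x)|_1\le1/q,\qquad \lambda'(x)^tEF(x)\ge\lambda(x)^tEF(x).$$

Such a point exists by the averaging property, and $\lambda'$ is Borel. We then have

$$\lambda'(x)^tF(x)\ge\lambda(x)^tF(x)-|F(x)-EF(x)|_\infty/q ,$$

so $V(\lambda')\ge V(\lambda)-w/q$. ∎

*Proof of Theorem* 2. Only the left inequality of (3) needs proof. Define

$$T(t)=\min_x\max\{f(x)-t,\ g_1(x),\dots,g_m(x)\},\qquad T(\infty)=\min_x\max_ig_i(x).$$

The function $ET(t)$ is continuous and nonincreasing. It tends to $+\infty$ as $t\to-\infty$ and to $ET(\infty)$ as $t\to+\infty$. The shift by $t$ changes neither $\sigma$ nor $w$.

*Case* 1: $ET(\infty)<\kappa+\varepsilon+r$. Choose $t$ with $ET(t)=\kappa+\varepsilon+r$. Lemma 3, applied to $(f-t,g)$, gives a rule $(\lambda_0,\dots,\lambda_m)$ for which

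$$L=\inf_x\Big[\lambda_0(x)(f(x)-t)+\sum_{i\ge1}\lambda_i(x)g_i(x)\Big]$$

has expectation at least $r$. Let $\mathcal S$ consist of the level sets of this rule. With probability at least $1-2\alpha$, both $T(t)\le\delta$ and $L>0$.

The first inequality gives $v(\delta\mathbf 1)-\delta\le t$. The second gives $d(S)\ge t$ for every part $S$, as follows. If $\lambda_0>0$ on $S$, use $u_i=\lambda_i/\lambda_0$. If $\lambda_0=0$ on $S$, large multiples of $(\lambda_1,\dots,\lambda_m)$ show that $d(S)=+\infty$. This proves (3).

*Case* 2: $ET(\infty)\ge\kappa+\varepsilon+r$. Apply Lemma 3 to $g$ alone, which increases neither $\kappa$ nor the bound on the number of values. With probability at least $1-\alpha$, the resulting rule satisfies $\inf_x\lambda(x)^tg(x)>0$. Then $d(S)=+\infty$ on each of its level sets, and (3) holds. ∎

*Proof of Theorem* 3. For (a), repeat the last proof with $\varepsilon=0$. In place of Lemma 3, use Theorem 1 to choose a rule that is constant on orbits and has value at least $r-\zeta$. The failure probability is at most $2\alpha+o(1)$ as $\zeta\to0$. The partition and $\delta$ do not depend on $\zeta$, so (a) follows.

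For (b), write $D(u)=\min_x[f(x)+u^tg(x)]$. Apply (a) to the constraints $g+\delta\mathbf 1\le0$. With probability at least $1-2\alpha$,

$$v(0)-\delta\le\sup_{u\ge0}\,[D(u)+\delta|u|_1].$$

For every $u\ge0$ we have $D(u)\le f(x^0)-s|u|_1$, and therefore

$$D(u)+\delta|u|_1\le(1-\delta/s)D(u)+(\delta/s)f(x^0).$$

Since $D(u)\le d(X)$ and $\delta\le s$, the conclusion follows. ∎

## 4. Examples.

Geometrically, (P) optimizes over the image $F(X)$, while (D) sees only its convex hull. In particular, $d(X)\le0$ whenever that hull contains a point with all coordinates nonpositive. Examples 2–4 use this observation, and all three are homogeneous under permutations of $X$.

*Example* 1: *polynomial programs.* Let $X=\{-1,1\}^n$, and let $f$ and the $g_i$ be multilinear polynomials with arbitrary nonrandom constant terms. Give each nonconstant monomial a centered Gaussian vector of $m+1$ coefficients. These vectors are independent, and each has its own arbitrary covariance matrix. Sign changes of the variables make the program homogeneous.

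For instance, take quadratic functions supported on any graph with $O(n)$ edges, with coefficient variances at most $1$. Then $\sigma=O(\sqrt n)$, and the range of $f$ is $O(n)$ with high probability. For fixed $\alpha$, and instances with a Slater margin of order $n$, Theorem 3(b) bounds the gap by $O(\sqrt{n\log(m+1)})$.

If instead the distribution is invariant only under permutations of the variables, Theorem 3(a) says that it suffices to branch on $\sum_jx_j$.

*Example* 2: *Gaussian tails cannot replace log-concavity.* Let $X=\{1,\dots,n\}$ and $c=\frac12\sqrt{\log n}$. Independently for each $x$, let $(f(x),g(x))$ be $(c+Z_x,\,c)$ or $(c,\,c+Z_x)$ with equal probability, where $Z_x$ is standard normal.

With probability tending to $1$, both types occur with $Z_x\le-2c$. Their midpoint shows that $d(X)\le0$. But $v(\delta)\ge c$ for every $\delta<c$. So (3) for the ordinary dual requires $\delta\ge c$, which is of order $w$, although the variances are bounded.

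*Example* 3: *the term $\sigma\sqrt{2\log k}$ in Theorem* 3(a) *is asymptotically sharp.* Let $|X|=\lceil\log^2m\rceil$, $f=0$, and $g_i(x)=Z_{ix}-1$, with independent standard normal $Z_{ix}$. The average of $g$ over $X$ is nonpositive except with probability at most $me^{-|X|/2}$. Hence $d(X)=0$ with probability tending to $1$ as $m\to\infty$.

Fix $0<\theta<1$ and put $\delta=\theta\sqrt{2\log m}$. Then

$$P(v(\delta\mathbf 1)<\infty)\le|X|\exp\{-mP(Z_{11}>1+\delta)\}\to0 .$$

*Example* 4: *the factor $\log(w/\sigma)$ is needed under* (B). Let $X=\{1,\dots,n\}$, $\ell=\log n$ and $s=\ell+\frac12\log\ell$. Put $f(x)=s/2-A_x$ and $g(x)=s/2-B_x$, with independent standard exponential $A_x,B_x$. The exponential distribution has Poincaré constant $4$, so (B) holds after rescaling, with $\sigma=2$. Here $w$ is of order $\ell$.

The expected number of points with $A_x+B_x\ge s$ is $n(1+s)e^{-s}\ge\sqrt\ell$. With probability tending to $1$, such points occur on both sides of the line $A=B$, and then $d(X)\le0$. On the other hand, for $\delta=\frac15\log\ell$,

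$$P(v(\delta)\le\delta)\le ne^{-s+2\delta}=\ell^{-1/10}\to0 .$$

## 5. Additional results.

**5.1. The number of parts.** For fixed $m$, the bound in Theorem 2 has the correct order.

THEOREM 4. *Fix $m\ge1$. There are numbers $w_n\to\infty$ and $\pi_n\to0$ with the following property. For every $n$ and every $\delta\ge1$, there is a Gaussian program with $\sigma=1$ and $w=w_n$ for which every nonrandom partition with fewer than*

$$\big(w/(18\,m^{3/2}\delta)\big)^m$$

*parts satisfies* (3) *with probability at most $\pi_n$.*

*Proof.* We may assume that $n$ is large. Put $\rho=\sqrt{(\log n)/(2m)}$ and $h=6\delta/\rho$. Let $U$ be the set of points of $[0,1/m]^m$ whose coordinates are multiples of $h$. Take independent standard normal vectors $Z_1,\dots,Z_n$ in $R^m$, and define

$$X=U\times\{1,\dots,n\},\qquad g(u,j)=Z_j,\qquad f(u,j)=-u^tZ_j .$$

Since $|u|_1\le1$, we can take $\sigma=1$, and

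$$w=E\max_j|Z_j|_\infty\le\sqrt{2\log(2mn)}\le3\sqrt m\,\rho .$$

Thus $|U|\ge(mh)^{-m}$ is at least the number in the statement. Also $v(\delta\mathbf 1)-\delta\ge-2\delta$.

Let $\mathcal S$ have fewer than $|U|$ parts. For each $j$, some part contains two distinct points $(u,j)$ and $(u',j)$. Hence there are a part $S$, points $u\ne u'$, and a nonrandom set $J$ such that

$$\{u,u'\}\times J\subseteq S,\qquad |J|\ge n/|U|^3\ge n^{3/4}.$$

The last inequality holds uniformly in $\delta\ge1$, because $|U|\le(1+\rho)^m$.

For a given sign pattern, the probability that $Z_j$ has that pattern, with all coordinates at least $\rho$ in absolute value, is at least $e^{-m\rho^2}=n^{-1/2}$. So every pattern occurs in this way for some $j\in J$, except with probability at most $\pi_n=2^m\exp(-n^{1/4})$.

Suppose that they all occur. Any multiplier $\bar u$ is at distance at least $h/2$, in the sum norm, from one of $u,u'$, say $u$. Then

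$$\inf_S\,[f+\bar u^tg]\le\min_{j\in J}(\bar u-u)^tZ_j\le-\rho h/2=-3\delta .$$

Hence $d(\mathcal S)\le-3\delta$, and (3) fails. ∎

**5.2. Convexity of the images.** The partition of Theorem 2 is adapted to one right-hand side. With more parts, the whole image of each part becomes nearly convex. This is an approximate form of the hypothesis isolated in [12, §9]. Let $H$ denote Hausdorff distance in the maximum norm.

THEOREM 5 (Convexity). *Assume* (A). *Let $R=E\max_x|F(x)|_\infty$ and $0<\varepsilon\le R$. There is a nonrandom partition of $X$, of size bounded in terms of $k$ and $R/\varepsilon$ alone, such that each part $S$ has a nonrandom compact convex set $K_S$ with*

$$E\,H(F(S),K_S)\le5\varepsilon+3\sigma\sqrt{2k\log(3R/\varepsilon)} .$$

*For a homogeneous program one part suffices.*

*Proof.* For nonempty $S\subseteq X$, the function $h_S(\theta)=E\sup_{x\in S}\theta^tF(x)$ is the support function of a compact convex set $K_S\subseteq[-R,R]^k$. These sets shrink as $S$ shrinks. Put $\kappa'=\sigma\sqrt{2\log2k}$ and $N=(3R/\varepsilon)^k$. Call $S$ *good* if

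$$E\inf_{x\in S}|F(x)-y|_\infty\le\kappa'+2\varepsilon\quad\text{for all }y\in K_S .$$

Suppose that this inequality fails at some $y\in K_S$. Apply Lemma 3, on the closure of $S$, to the $2k$ functions $\pm(y_i-F_i)$, for which $w\le2R$. It divides $S$ into at most $(e(2+2R/\varepsilon))^{2k-1}$ sets $S'$. For each of them there is a $\theta$ with $|\theta|_1\le1$ and

$$\theta^ty-h_{S'}(\theta)=E\inf_{x\in S'}\theta^t(y-F(x))>\varepsilon .$$

Thus $y$ is more than $\varepsilon$ away from every $K_{S'}$.

Start from $X$, and keep dividing the sets that are not good. Along any chain of divisions, the chosen points $y$ lie in $[-R,R]^k$ and are pairwise more than $\varepsilon$ apart. A chain therefore has at most $(1+2R/\varepsilon)^k\le N$ divisions. The process ends in a partition into good sets, of size bounded as claimed.

In the homogeneous case $X$ is already good. Indeed, for $y\in K_X$ every constant rule for the functions $\pm(y_i-F_i)$ has nonpositive value, so Theorem 1 applies.

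It remains to estimate $H$ for a good set $S$. Choose an $\varepsilon$-net of $K_S$ with at most $N$ points. The distance from a fixed point to $F(S)$ is $\sigma$-Lipschitz in $\xi$, so (1) gives

$$E\sup_{y\in K_S}\operatorname{dist}(y,F(S))\le3\varepsilon+\kappa'+\sigma\sqrt{2\log N}.$$

In the other direction,

$$\sup_{x\in S}\operatorname{dist}(F(x),K_S)=\sup_{|\theta|_1\le1}\Big[\sup_{x\in S}\theta^tF(x)-h_S(\theta)\Big].$$

For fixed $\theta$, the bracket is centered and $\sigma$-Lipschitz. Replace the unit ball by an $(\varepsilon/R)$-net in the sum norm, with at most $N$ points. This costs at most $2\varepsilon$ in expectation, so the expectation of the display is at most $2\varepsilon+\sigma\sqrt{2\log N}$. Add the two estimates and use $2k\le N$. ∎

## 6. Relations to previous results.

**6.1. Separable programs.** Aubin and Ekeland [1] bound the duality gap by the Shapley–Folkman lemma. Dyer and Frieze [10] treat random packing problems, and recent refinements include those of Dey and Xu [9] and Hübner [15]. These results require the functions to be sums over separate blocks of variables. Where they apply, their bounds can be much smaller than ours. The present theorems allow arbitrary interactions among the variables.

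**6.2. Hidden convexity.** Chandrasekaran, Duff, Rodriguez and Shu [7] obtain exact duality on a compact set when the optimizers of the Lagrangean admit a continuous selection. Our conclusions are approximate, but they apply to discrete sets, on which the optimizers jump.

**6.3. Gaussian fields.** For independent, identically distributed, centered Gaussian components, the Dvoretzky–Milman theorem [17] makes the convex hull of the image nearly a ball when $k$ is small compared with $(w/\sigma)^2$. Gordon's inequalities [13] compare two Gaussian minimax problems under conditions on their covariances.

The closest work concerns spin glasses. Auffinger and Chen [2] derive a Legendre duality from concavity of the free energy in the squared temperature parameters. Chen, Ho and Issa [8, Proposition 5.5] prove concavity in the covariance for transitive Gaussian systems. This makes the expected dual function smooth at positive multipliers when the components are independent and centered. A qualitative version of Theorem 3 in that setting, with $m$ fixed, should be credited to this line of work.

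What is added here is the theory without symmetry (Theorems 1, 2, 4 and 5), the sharp error under arbitrary correlations, and the passage to log-concave data.

**6.4. Log-concavity.** Prékopa [18] used log-concavity to prove convexity of chance constraints for convex systems. That Gibbs weights are log-concave in the data is an elementary observation, and related calculations occur in recent spin glass work such as [19]. The use of entropy to select a coupling with log-concave conditional distributions is, as we recall it, a step in the work of Hua, Song and Tudose on Talagrand's convexity problem [14]. Lemma 1 adapts that idea to multiplier rules.

## 7. Computational applications.

Even for convex programs, recovery of a primal solution can fail unless the Lagrangean minimizers are *$g$-unique*, that is, unless $g$ is constant on them [12, §7.3]. Under a similar condition, multipliers computed once from the distribution solve most instances approximately by a single Lagrangean minimization.

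THEOREM 6 (Recovery). *Assume* (A), *and put $\bar D(u)=E\min_x[f(x)+u(x)^tg(x)]$ for nonrandom $u(\cdot)\ge0$. Suppose that one of the following holds.*

(i) *The set $X$ is finite, $u^*$ maximizes $\bar D$, and the corresponding Lagrangean almost surely has a unique minimizer.*

(ii) *The program is homogeneous, $u^*$ maximizes $\bar D$ among constant vectors, and the corresponding minimizers are almost surely $g$-unique.*

*Then, with probability at least $1-(m+1)\alpha$, every minimizer $x^*$ satisfies*

$$g(x^*)\le r\mathbf 1,\qquad f(x^*)\le v(0)+r\,|u^*(x^*)|_1 .$$

*Proof.* In both cases $f(x^*)+u^*(x^*)^tg(x^*)\le v(0)$. It therefore suffices to bound by $\alpha$ the probability of each of the $m+1$ events

$$g_i(x^*)>r,\qquad -u^*(x^*)^tg(x^*)>r\,|u^*(x^*)|_1 . \tag{5}$$

In case (i), let $C_x$ be the convex set of data for which $x$ is a minimizer. By uniqueness and dominated convergence, the gradient of $\bar D$ with respect to $u(x)$ at $u^*$ is $E[g(x)1_{C_x}]$. Whenever $P(C_x)>0$, optimality gives

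$$E[g(x)\mid C_x]\le0,\qquad u^*(x)^tE[g(x)\mid C_x]=0 .$$

The distribution of $\xi$ given $C_x$ satisfies (A). So (1) bounds each conditional probability in (5) by $\alpha$, and we average over $x$.

In case (ii), let $G$ be the common value of $g$ on the minimizers. The function $\min_x[f+u^tg]$ is almost surely differentiable at $u^*$, with gradient $G$. Hence $\nabla\bar D(u^*)=EG$, so that $EG\le0$ and $(u^*)^tEG=0$.

Let $\nu$ be the invariant probability measure on $X$, which has full support. Write $\ell=f+(u^*)^tg$, and put

$$p_x=e^{-\beta\ell(x)}\Big/\int e^{-\beta\ell}\,d\nu .$$

By Hölder's inequality, $p_x$ is log-concave in $\xi$. By symmetry, $Ep_x=1$, and the distribution of $g(x)$ under the weight $p_x$ is the same for all $x$. If $x_\beta$ is drawn from $p_x\,d\nu(x)$, then $g(x_\beta)$ has this common distribution. Thus (1) gives

$$E\exp\{\theta^t(g(x_\beta)-Eg(x_\beta))\}\le\exp(\sigma^2|\theta|_1^2/2)\quad\text{for all }\theta\in R^m .$$

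As $\beta\to\infty$, $g(x_\beta)\to G$ in probability. These vectors are dominated by a constant times $1+|\xi|$, which has all exponential moments. The inequality therefore holds for $G$, and it bounds the probabilities in (5). ∎

In case (ii), a maximizer exists whenever $E\min_x\max_ig_i(x)<0$, since $\bar D(u)\to-\infty$ as $|u|_1\to\infty$.

## 8. Opportunities for further research.

Theorem 2 controls the number of parts but not their shape. It would be valuable to find classes of distributions without symmetry for which the parts have short descriptions and can be learned from samples.

Under (B), Example 4 settles the order of the error in $w/\sigma$ for fixed $m$, but the best dependence on $m$ remains open. We also do not know how many parts Theorem 5 really requires.
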